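# Capped Reverse Search for Shapley Centrality in Triggering Models, and a Characterization within Independent Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley centrality assigns to each node of a network its Shapley value in the influence-spread game. Chen and Teng characterized it by five axioms and gave an approximation algorithm for triggering models, whose running time carries a factor of single-node influence spread. We strengthen both results.

Algorithmically, we obtain all three guarantees of their estimator from $O(n\log^2 n/(\varepsilon^2\psi^{(k)}))$ expected draws of triggering sets, with inverse-polynomial failure probability. Here $n$ is the number of nodes, $\psi^{(k)}$ is the $k$-th largest centrality, and the error at $v$ is at most $\varepsilon\max\{\psi_v,\psi^{(k)}\}$. The saving can be a factor of order $n/\log n$. For algorithms that access the model only through draws, the bound is optimal up to a constant factor when $\varepsilon\le1/100$, $k\psi^{(k)}\le n/6$, and $\psi^{(k)}$ is an integer between $4$ and $n^{1-\Omega(1)}$. If edge probabilities are given and $\psi^{(k)}\ge1$, the expected time is near-linear for every linear threshold instance and every independent cascade instance of bounded expected density, including weighted cascade.

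Mathematically, we classify all measures that satisfy the first four axioms of Chen and Teng on any class of instances containing the independent cascades. One further axiom, on stars, singles out Shapley centrality on each such class.

## 1 Introduction

How much a node matters to a social network depends on the process that runs over the network. For the spread of ideas and products, the standard processes are the independent cascade (IC), linear threshold (LT) and triggering models of Kempe, Kleinberg and Tardos [13]. Each defines an influence spread $\sigma(S)$, the expected number of nodes activated by a seed set $S$. Chen and Teng [8] proposed the Shapley value $\psi$ of $\sigma$ as a centrality measure, and supported it with an axiomatic characterization and an algorithm.

This paper asks two questions about that measure. *How much sampling does it take to estimate it? And do the axioms still identify it within the models for which it is computed?*

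The algorithm ASV-RR of [8, Theorem 3] estimates every $\psi_v$ within $\varepsilon\max\{\psi_v,\psi^{(k)}\}$ with probability $1-n^{-\ell}$, provided that $\psi^{(k)}\ge1$. On a network with $n$ nodes and $m$ edges, its expected time for $\ell\ge1$ is

$$
O\!\left(\frac{\ell(m+n)\log n}{\varepsilon^2}\cdot\frac{\mathbb E[\sigma(\tilde v)]}{\psi^{(k)}}\right),\tag{1}
$$

where $\tilde v$ is a node drawn in proportion to its in-degree. The last ratio is large when many nodes have large, overlapping influence. On one such instance, Chen and Teng report a running time of almost seven days. On a directed cycle with sure edges, ASV-RR takes time $\Theta(n^2\log n)$ for fixed $\varepsilon$ and $\ell$.

In Section 4 we remove the dependence on influence spread. On the cycle, our algorithm takes time $O(n\log^2n)$. It remains unbiased and exactly normalized, and it does not need the condition $\psi^{(k)}\ge1$. We also prove lower bounds for algorithms that learn the model by sampling.

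The characterization in [8, Theorem 1] imposes its axioms on all influence instances. Its proof rests on critical set instances, which in general are not triggering instances. In Section 3 we show that IC instances suffice, once the axiom on critical sets is replaced by an axiom on stars.

In summary, we prove:

- (a) a classification of the measures satisfying the first four axioms, which contains the uniqueness theorem of [8] (Theorem 1);
- (b) a sampling bound for all triggering models that is independent of influence spread (Theorem 2);
- (c) near-linear time for explicitly given LT instances and IC instances of bounded expected density, when $\psi^{(k)}\ge1$ (Theorem 3);
- (d) lower bounds that match (b) in the parameter range given in the abstract (Theorem 4).

For arbitrary explicit IC instances with $\psi^{(k)}\ge1$, our time bound is $\tilde O(m+n\sqrt m/\varepsilon^2)$, which is not always near-linear. All proofs are in the appendix.

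### 1.1 Related Work

Michalak et al. [14] compute Shapley values of several games defined by local neighborhoods. ASV-RR builds on the reverse reachable sets developed for influence maximization [4, 16]. Its estimator has been extended to distance-based centralities by Chen, Teng and Zhang [9], to groups by Becker, D'Angelo and Gilbert [1], and to attribution within a fixed seed set by Shen, Gilad and Roy [15]. These works change the quantity being estimated. To our knowledge, none improves (1) for Shapley centrality.

Our algorithm borrows several ideas. Chazelle, Rubinfeld and Trevisan [7] stop a graph search at a random point to estimate the number of connected components; see also [2]. Borgs, Brautbar, Chayes and Teng [5] find large PageRank values by combining many coarse samples with few fine ones. Sampling until a fixed number of successes is the stopping rule of Dagum et al. [10]. Subset sampling [6] was used by Guo et al. [11] to generate reverse reachable sets without inspecting dead edges. That lowers the cost per visited node, whereas we lower the number of visited nodes. Our lower bound uses an inequality of Kaufmann, Cappé and Garivier [12].

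On the axiomatic side, the closest work is [9]. It shows that layered graphs form a basis for profiles of cascading sequences. Hence a Bayesian measure on all such profiles is determined by its values on layered graphs. Our Lemma 3 is the analogue of that basis theorem for seed–target profiles. What we add is the classification, the sufficiency of stars, and validity on restricted classes such as IC, which need not be convex.

## 2 Influence and Centrality

### 2.1 Social Influence Models

An *influence instance* $\mathcal I$ on a finite set $V$ gives, for each $S\subseteq V$, the distribution $P_{\mathcal I}(S,\cdot)$ of a random activated set $\mathbf I(S)\supseteq S$, with $\mathbf I(\emptyset)=\emptyset$. Its spread is $\sigma(S)=\mathbb E|\mathbf I(S)|$. As in the uniqueness proof of [8], we identify instances with the same node set and the same *profile* $P_{\mathcal I}$. A directed graph $L$ defines a *graph instance*, in which $S$ activates exactly the nodes reachable from $S$.

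In a *triggering instance* on a directed graph $G=(V,E)$, each node $v$ independently draws a set $\mathbf T(v)$ of in-neighbors. The edges from $\mathbf T(v)$ to $v$ are *live*, and $S$ activates the nodes it reaches along live edges. Put $p_{uv}=\Pr(u\in\mathbf T(v))$.

The instance is *IC* if edges are live independently, and *LT* if always $|\mathbf T(v)|\le1$. *Weighted cascade* is the IC instance in which $p_{uv}$ is the reciprocal of the in-degree of $v$. Every graph instance is IC.

The *reverse reachable (RR) set* $\mathbf R(v)$ consists of the nodes that reach the root $v$ along live edges, including $v$.

### 2.2 Shapley Centrality

The *Shapley centrality* of $u$ is $\mathbb E[\sigma(\mathbf S\cup\{u\})-\sigma(\mathbf S)]$, where $\mathbf S$ is the set of predecessors of $u$ in a uniformly random order of $V$. For triggering instances, [8, Lemma 1] gives

$$
\psi^{\rm Shapley}_u=\sum_{v\in V}\mathbb E\left[\frac{\mathbb I\{u\in\mathbf R(v)\}}{|\mathbf R(v)|}\right].\tag{2}
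$$

These values lie in $[1/n,n]$ and sum to $n$.

RR sets have a signed counterpart in every influence instance. Define

$$
\rho_v(R)=\sum_{A\subseteq R}(-1)^{|R\setminus A|}\Pr\big(v\notin\mathbf I(V\setminus A)\big).\tag{3}
$$

By Möbius inversion, these are the unique numbers satisfying

$$
\Pr(v\notin\mathbf I(S))=\sum_{R:\,R\cap S=\emptyset}\rho_v(R)\qquad\text{for all }S\subseteq V.\tag{4}
$$

They vanish unless $v\in R$, and they sum to $1$. In a triggering instance, $\rho_v(R)=\Pr(\mathbf R(v)=R)$.

## 3 Axiomatic Characterization

### 3.1 Axioms on a Class of Instances

Let $\mathcal D$ be a class of instances. A *centrality measure on* $\mathcal D$ assigns a vector $\psi(\mathcal I)\in\mathbb R^V$ to each $\mathcal I\in\mathcal D$.

A node $w$ is a *sink* if, for all $S,T\subseteq V\setminus\{w\}$,

$$
P_{\mathcal I}(S\cup\{w\},T\cup\{w\})=P_{\mathcal I}(S,T)+P_{\mathcal I}(S,T\cup\{w\}).
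$$

The right side then defines the profile of an instance $\mathcal I\setminus w$ on $V\setminus\{w\}$.

The first four axioms are those of [8]. We require each only when all the instances it mentions belong to $\mathcal D$.

**Axiom 1 (Anonymity).** $\psi_{\pi(v)}(\pi(\mathcal I))=\psi_v(\mathcal I)$ for every permutation $\pi$ of $V$.

**Axiom 2 (Normalization).** $\sum_v\psi_v(\mathcal I)=|V|$.

**Axiom 3 (Independence of Sink Nodes).** If $u\ne w$ are sinks, then $\psi_u(\mathcal I)=\psi_u(\mathcal I\setminus w)$.

**Axiom 4 (Bayesian Influence).** If $P_{\mathcal I}=\sum_j\lambda_jP_{\mathcal I_j}$ is a finite convex combination, then $\psi(\mathcal I)=\sum_j\lambda_j\psi(\mathcal I_j)$.

The fifth axiom of [8], *Bargaining with Critical Sets*, concerns the instance on $X\cup\{v\}$ in which the nonempty set $X$ activates $v\notin X$, and every other seed set activates only itself. It requires $\psi_v=|X|/(|X|+1)$. For $|X|\ge2$ this is not a triggering instance, so we use the following instead.

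**Axiom 5 (Stars).** For each $r\ge1$, in the graph instance consisting of $r$ nodes that each point to one further node $v$, we have $\psi_v=1/(r+1)$.

### 3.2 All Solutions of the Axioms

Given a real sequence $\beta=(\beta_1,\beta_2,\dots)$ with $\beta_1=1$, define

$$
\psi^\beta_u=\sum_{R\ni u}\rho_u(R)\,\beta_{|R|}+\sum_{v\ne u}\ \sum_{R\ni u,v}\rho_v(R)\,\frac{1-\beta_{|R|}}{|R|-1}.
$$

In words, a root whose RR set has size $s$ keeps $\beta_s$ of its unit of credit. The other members share the rest equally.

**Theorem 1 (Classification and Characterization).** *Let $\mathcal D$ be any class containing all IC instances.*

*(a) A measure on $\mathcal D$ satisfies Axioms 1–4 if and only if it equals $\psi^\beta$ for some $\beta$. The sequence $\beta$ is unique.*

*(b) Shapley centrality is the only measure on $\mathcal D$ satisfying Axioms 1–5. This fails if any single value of $r$ is omitted from Axiom 5.*

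*(c) If $\mathcal D$ also contains the critical set instances, then under Axioms 1–4, Axiom 5 is equivalent to Bargaining with Critical Sets.*

Taking $\mathcal D$ to be all instances recovers the uniqueness statement of [8, Theorem 1]. One may also take the IC instances, the triggering instances, or the instances with monotone submodular spread.

The proof, in Appendix A, writes every profile as an affine combination of bipartite graph profiles. Axiom 4 does not directly apply to negative coefficients. We absorb them into an IC instance that gives positive probability to every graph.

## 4 Scalable Algorithms

From now on, except in Appendix A, $\psi$ denotes the Shapley centrality of a triggering instance with $n\ge2$ and $m\ge1$. A *draw* is one independent sample of one triggering set. Real arithmetic, logarithms and uniform random numbers have unit cost. The cost model of [8] is as follows.

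**Assumption 1.** A draw at a node of in-degree $d$ takes time $\Theta(1+d)$.

### 4.1 Algorithm for Triggering Models

By (2), an RR set of size $s$ takes $s$ draws but gives each member only $1/s$. We instead complete such a set with probability $1/s$ and give each member a full unit. This can be done without knowing $s$ in advance.

A *trial* picks a uniform root and an independent cap $\mathbf C=\min\{n,\lfloor1/\mathbf U\rfloor\}$, where $\mathbf U$ is uniform on $(0,1]$. Thus $\Pr(\mathbf C\ge s)=1/s$ for $s\in[n]$. The trial searches backward from the root in breadth-first order, drawing triggering sets as needed. It returns $\emptyset$ as soon as it has discovered more than $\mathbf C$ nodes, counting the root. Otherwise it returns the completed RR set.

**Lemma 1 (Capped Search).** *The output $\mathbf Q$ of a trial satisfies $\Pr(u\in\mathbf Q)=\psi_u/n$. If draws at the $n$ nodes have costs $c_1\ge\dots\ge c_n\ge0$, then the expected total cost of its draws is at most $\sum_{i=1}^nc_i/i$.*

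> **Algorithm 1: ASV-CAP$(\varepsilon,\ell,k)$**
>
> 1. Set $K=\lceil192\,\varepsilon^{-2}\ln(8n^{\ell+1})\rceil$.
> 2. *Phase 1.* Run trials until at least $k$ nodes have each appeared in at least $K$ outputs. Let $\theta$ be the number of trials, and put $t=nK/\theta$.
> 3. *Phase 2.* Run two fresh batches of $\theta$ trials. Let $x_v$ and $y_v$ be $n/\theta$ times the number of appearances of $v$ in the first and second batch. Let $\bar x$ and $\bar y$ be their averages over $V$.
> 4. For each $v$, return $\displaystyle\hat\psi_v=x_v+(1-\bar x)\,\frac{y_v+t}{\bar y+t}$.

The vector $x$ is already unbiased, but it need not sum to $n$, and rescaling could introduce bias. Step 4 distributes the discrepancy using weights from the other batch.

Let $d_1\ge\dots\ge d_n$ be the in-degrees, and put

$$
N=\frac{(\ell+1)\,n\log n}{\varepsilon^2\,\psi^{(k)}},\qquad D=\sum_{i=1}^n\frac{1+d_i}{i}.
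$$

**Theorem 2.** *For every triggering instance, $0<\varepsilon\le1$, $\ell>0$ and $k\in[n]$, ASV-CAP satisfies:*

*(a) unbiasedness: $\mathbb E\hat\psi_v=\psi_v$ for all $v$;*

*(b) absolute normalization: $\sum_v\hat\psi_v=n$ in every run;*

*(c) robustness: with probability at least $1-n^{-\ell}$,*

$$
|\hat\psi_v-\psi_v|\le\varepsilon\max\{\psi_v,\psi^{(k)}\}\qquad\text{for all }v.\tag{5}
$$

*Its expected number of draws is $O(N\log n)$. Under Assumption 1, its expected time is*

$$
O\Big(n+N\min\big\{D,\ (1+m/n)\,\mathbb E[\sigma(\tilde v)]\big\}\Big).
$$

For $\ell\ge1$, the second term of the minimum gives (1). So the bound is never worse than that of ASV-RR, apart from the time to write the output. The first term is $O(d_1\log n)$, whatever the triggering distributions. The choice $k=n$ is allowed and gives relative error $\varepsilon$ at every node.

### 4.2 Algorithm for Explicit IC and LT Models

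When the probabilities $p_{uv}$ are given, large in-degrees need not be expensive. Define the *expected density*

$$
\alpha=\max_{\emptyset\ne S\subseteq V}\frac1{|S|}\sum_{u,v\in S}p_{uv}.
$$

**Theorem 3.** *On an IC or LT instance given by its edge probabilities, ASV-CAP can be implemented in expected time $O(m+n+(1+\alpha)N\log n)$.*

We have $\alpha\le1$ for LT and for weighted cascade. More generally, $\alpha$ is at most each of the following:

- the largest sum of incoming probabilities at a node;
- the largest sum of outgoing probabilities at a node;
- twice the degeneracy of the underlying undirected graph.

If $\alpha=O(1)$ and $\psi^{(k)}\ge1$, the time is $O(m+(\ell+1)n\varepsilon^{-2}\log^2n)$. In every instance $\alpha\le\sqrt m$, since the ratio for $S$ is at most $\min\{|S|,m/|S|\}$.

### 4.3 Optimality

A *sampling algorithm* is given $G,\varepsilon,\ell,k$ and learns about the triggering distributions only through adaptively chosen draws. Call it *correct* if, on every instance that is both IC and LT, it halts almost surely and satisfies (5) with probability at least $1-n^{-\ell}$. It need not be unbiased or use RR sets.

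**Theorem 4.** *Let $\ell\ge1$ and $0<\varepsilon\le1/100$. Let $k\ge1$ and $\tau\ge4$ be integers with $6k\tau\le n$, and let $n-1\ge d_1\ge\dots\ge d_n\ge1$ be integers. Each of the following holds on some instance with these in-degrees and with $\psi^{(k)}=\tau$:*

*(a) every correct sampling algorithm makes $\Omega(N\log(n/\tau))$ draws in expectation;*

*(b) under Assumption 1, every correct sampling algorithm takes expected time $\Omega\big(ND\log(n/\tau)/\log n\big)$.*

When $\tau\le n^{1-\Omega(1)}$, these match the bounds $N\log n$ and $ND$ of Theorem 2 up to constant factors, for every such in-degree sequence. For larger $\tau$ the gap is $O(\log n)$.

As an example, take $k=1$, $\tau=4$, $d_1=n-1$ and all other in-degrees equal to $1$. Then $m<2n$, yet (b) gives time $\Omega(n^2\log n)$. So no sampling algorithm runs in near-linear time under Assumption 1, and Theorem 3 needs its stronger access to the model.

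The hard instance has many leaves fed by one path whose edges occasionally fail. A failure at depth $i$ is worth about $n/i$ to the end of the path. This produces the same harmonic weights as in Lemma 1.

## 5 Conclusion and Future Work

Large influence spread does not make Shapley centrality expensive to sample. In the range where Theorems 2 and 4 match, the worst-case cost of the draws is determined by the accuracy requested, $\psi^{(k)}$, and the harmonic sum $D$ of the in-degrees. The first four axioms say exactly that credit is shared within RR sets by a rule depending on their size.

Two questions remain. Can (5) be achieved in near-linear time on every explicit IC instance with $\psi^{(k)}\ge1$? Our bound falls short on sparse networks with a dense core, and Theorem 4 does not apply to explicit inputs. Is there a similar characterization within LT instances alone? We have not evaluated ASV-CAP experimentally or optimized its constants.

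## Appendix A. Proofs on Axiomatic Characterization

### Soundness

**Lemma 2.** *Every $\psi^\beta$ satisfies Axioms 1–4. For $\beta_s=1/s$, it is Shapley centrality.*

*Proof.* The numbers (3) respect relabeling and are linear in the profile, which gives Axioms 1 and 4. Each pair $(v,R)$ distributes a total of $\rho_v(R)$, and $\sum_R\rho_v(R)=1$. This gives Axiom 2.

Let $w$ be a sink, $v\ne w$, and $S\subseteq V\setminus\{w\}$. Sum the sink identity over $T\subseteq V\setminus\{v,w\}$. This shows that $v$ stays inactive with the same probability in three situations: from $S\cup\{w\}$ in $\mathcal I$, from $S$ in $\mathcal I$, and from $S$ in $\mathcal I\setminus w$. There are two consequences.

- If $w\in R$, the terms of (3) cancel in pairs, so $\rho_v(R)=0$.
- If $w\notin R$, then $\rho_v(R)$ is the same in $\mathcal I$ and $\mathcal I\setminus w$.

Let $u\ne w$ be another sink. By the first consequence applied to $u$, the second sum in $\psi_u^\beta$ vanishes in $\mathcal I$. By the second consequence, it also vanishes in $\mathcal I\setminus w$. The first sum equals $\sum_{u\in R\subseteq V\setminus\{w\}}\rho_u(R)\beta_{|R|}$ in both instances. This gives Axiom 3.

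Finally, (4) gives $\sigma(S)=\sum_{v,R}\rho_v(R)\,\mathbb I\{S\cap R\ne\emptyset\}$. In the game $S\mapsto\mathbb I\{S\cap R\ne\emptyset\}$, a node contributes exactly when it is the first member of $R$ in the order. Its Shapley value is therefore $1/|R|$ if it lies in $R$, and $0$ otherwise. These are the shares prescribed by $\beta_s=1/s$. ∎

### Completeness

For disjoint nonempty $X,Y\subseteq V$, let $B_{X,Y}$ be the graph on $V$ with edge set $X\times Y$.

**Lemma 3 (Bipartite Graphs Span).** *Every profile on $V$ is an affine combination of the profiles of the graphs $B_{X,Y}$ and the edgeless graph.*

*Proof.* Consider real functions on ordered pairs $(S,W)$ of disjoint subsets of $V$. For disjoint $X,Y$, possibly empty, put

$$
\chi_{X,Y}(S,W)=\mathbb I\{S\cap X=\emptyset,\ W\cap Y=\emptyset\}.
$$

Classify each node as lying in neither set, the first set, or the second set of a pair. The matrix of these functions is then the $|V|$-fold Kronecker power of

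$$
\begin{pmatrix}1&1&1\\1&0&1\\1&1&0\end{pmatrix},
$$

whose determinant is $1$. So the $\chi_{X,Y}$ are linearly independent.

For an instance $\mathcal I$, put $F_{\mathcal I}(S,W)=\Pr(\mathbf I(S)\cap W\ne\emptyset)$. This function is linear in the profile. It lies in the space $\mathcal F$ of functions that vanish whenever $S$ or $W$ is empty. We have

$$
F_{B_{X,Y}}=\chi_{X,Y}-\chi_{X,\emptyset}-\chi_{\emptyset,Y}+\chi_{\emptyset,\emptyset}.
$$

These functions are independent, because each has its own term $\chi_{X,Y}$ with both indices nonempty. Their number is $\dim\mathcal F$. Hence $F_{\mathcal I}=\sum a_{X,Y}F_{B_{X,Y}}$ for some real coefficients.

Let $P'$ be the same combination of profiles, plus the edgeless profile with coefficient $1-\sum a_{X,Y}$. Then $P'(S,\cdot)$ has total mass $1$ and is supported on supersets of $S$. For every $U\supseteq S$,

$$
\sum_{T\subseteq U}P'(S,T)=1-F_{\mathcal I}(S,V\setminus U)=\sum_{T\subseteq U}P_{\mathcal I}(S,T).
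$$

Möbius inversion gives $P'=P_{\mathcal I}$. ∎

**Lemma 4 (Signed Mixtures).** *Let $\mathcal D$ contain all IC instances, and let $\psi$ satisfy Axiom 4 on $\mathcal D$. If $\mathcal I\in\mathcal D$ and $P_{\mathcal I}=\sum_La_LP_L$ is an affine combination of graph profiles, then $\psi(\mathcal I)=\sum_La_L\psi(L)$.*

*Proof.* Let $\mathcal J$ be the IC instance on the complete directed graph with all probabilities $1/2$. Put $\omega=2^{-|V|(|V|-1)}$. Summing over all graphs $L$ on $V$,

$$
P_{\mathcal J}=\sum_L\omega P_L=\eta P_{\mathcal I}+\sum_L(\omega-\eta a_L)P_L.
$$

For small $\eta>0$, both expressions are convex combinations of members of $\mathcal D$. Apply Axiom 4 to each, subtract, and divide by $\eta$. ∎

**Proof of Theorem 1.** (a) Lemma 2 gives one direction. Conversely, let $\psi$ satisfy Axioms 1–4. In a graph instance, a node without outgoing edges is a sink, and removing it deletes it from the graph.

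Take two stars with $s\ge2$ nodes each. Add isolated nodes so that they have the same node set. By Axiom 3 the values of their centers are unchanged, and by Axiom 1 these values are equal. Call the common value $\beta_s$. The measure $\psi^\beta$ also gives the center the value $\beta_s$, so no other sequence can represent $\psi$.

On an edgeless graph, Axioms 1 and 2 force every value to be $1$. On $B_{X,Y}$ the values are also forced:

- For $v\in Y$, deleting all nodes outside $X\cup\{v\}$ leaves a star. So $\psi_v=\beta_{|X|+1}$ by Axiom 3.
- For $v\notin X\cup Y$, deleting $Y$ leaves an edgeless graph. So $\psi_v=1$.
- The nodes of $X$ share the remainder equally, by Axioms 1 and 2.

The same reasoning applies to $\psi^\beta$, so the two measures agree on these graphs. By Lemmas 3 and 4 they agree on $\mathcal D$.

(b) Axiom 5 for a given $r$ says exactly that $\beta_{r+1}=1/(r+1)$. Both claims follow from (a) and Lemma 2.

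(c) In the critical set instance on $X\cup\{v\}$ with $|X|=r$, the node $v$ is a sink. By inclusion–exclusion,

$$
\Pr(v\notin\mathbf I(S))=\mathbb I\{v\notin S,\ X\not\subseteq S\}=\sum_{\emptyset\ne A\subseteq X}(-1)^{|A|+1}\,\mathbb I\{(A\cup\{v\})\cap S=\emptyset\}.
$$

Reading off $\rho_v$ from (4), the bargaining axiom becomes

$$
\sum_{j=1}^r(-1)^{j+1}\binom rj\beta_{j+1}=\frac r{r+1}\qquad(r\ge1).
$$

This system is triangular with nonzero diagonal, so it has one solution. That solution is $\beta_s=1/s$, for which the left side is $\int_0^1(1-(1-z)^r)\,dz=r/(r+1)$. ∎

## Appendix B. Analysis of ASV-CAP

Write $\tau=\psi^{(k)}$. We use the following consequence of Bernstein's inequality [3].

**Fact 5.** *If $Z$ is a sum of independent $[0,1]$-valued variables, $\mathbb EZ\le M$ and $0<\eta\le1$, then $\Pr(|Z-\mathbb EZ|\ge\eta M)\le2e^{-\eta^2M/3}$.*

**Proof of Lemma 1.** Couple the trial with the uncapped search, which is independent of $\mathbf C$. Let that search produce $\mathbf R$ by drawing at the distinct nodes $w_1,\dots,w_{|\mathbf R|}$ in this order. The trial returns $\mathbf R$ exactly when $\mathbf C\ge|\mathbf R|$, which has conditional probability $1/|\mathbf R|$. The first claim follows from (2).

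When the $i$-th draw begins, at least $i$ nodes have been discovered. So the trial makes this draw only if $\mathbf C\ge i$. Its conditional expected cost is therefore at most $\sum_i\mathrm{cost}(w_i)/i$. By rearrangement, this is at most $\sum_ic_i/i$. ∎

**Lemma 6 (Phase 1).** *We have $\mathbb E\theta\le6nK/\tau$ and $\Pr(t>2\tau)\le2ne^{-K/6}$.*

*Proof.* View Phase 1 as reading an infinite sequence of independent trials. Divide the sequence into segments of length $\lceil2nK/\tau\rceil\le3nK/\tau$.

In one segment, each of the top $k$ nodes has expected count at least $2K$. By Fact 5 with $\eta=1/2$, its count is below $K$ with probability at most $2e^{-K/6}$. Since $2ne^{-K/6}\le1/2$, each segment alone meets the stopping condition with probability at least $1/2$. The segments are independent, so at most two are needed in expectation.

If $t>2\tau$, then $\theta<nK/(2\tau)$. At most $k-1$ nodes have centrality above $\tau$. So some node with $\psi_v\le\tau$ appears at least $K$ times in the first $\lfloor nK/(2\tau)\rfloor$ trials. Each such node has expected count at most $K/2$ there. Apply Fact 5 with $M=K/2$ and $\eta=1$, and take a union bound. ∎

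### B.1 Unbiasedness and Absolute Normalization

The positive weights $(y_v+t)/(\bar y+t)$ sum to $n$. Hence $\sum_v\hat\psi_v=n\bar x+n(1-\bar x)=n$, which is Theorem 2(b).

The estimates are bounded, since $x_v$, $\bar x$ and the weights lie in $[0,n]$. Condition on Phase 1 and on the second batch. This fixes $\theta$ and the weights, while the first batch still consists of $\theta$ independent trials. By Lemma 1, the conditional means of $x_v$ and $\bar x$ are $\psi_v$ and $1$. This gives Theorem 2(a).

### B.2 Robustness

Put $\eta=\varepsilon/8$ and condition on $\theta$. In a batch with outputs $\mathbf Q_1,\dots,\mathbf Q_\theta$, apply Fact 5 to the following sums:

- the count of each node $v$, which has mean $\theta\psi_v/n$, with $M=\theta\max\{\psi_v,t\}/n$;
- the sum $\sum_j|\mathbf Q_j|/n$, which has mean $\theta/n$, with $M=\theta\max\{1,t\}/n$.

In each case $M\ge\theta t/n=K$. So, except with probability $4(n+1)e^{-\eta^2K/3}$, we have for all $v$

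$$
|x_v-\psi_v|,\ |y_v-\psi_v|\le\eta\max\{\psi_v,t\},\qquad|\bar x-1|,\ |\bar y-1|\le\eta\max\{1,t\}.
$$

On this event, $\bar y+t\ge(1-\eta)\max\{1,t\}$ and $y_v+t\le(2+\eta)\max\{\psi_v,t\}$. Therefore

$$
|\hat\psi_v-\psi_v|\le\Big(\eta+\eta\,\frac{2+\eta}{1-\eta}\Big)\max\{\psi_v,t\}\le4\eta\max\{\psi_v,t\}.
$$

If also $t\le2\tau$, this implies (5). By Lemma 6, the total failure probability is at most

$$
2ne^{-K/6}+4(n+1)e^{-\varepsilon^2K/192}\le8n\,e^{-\varepsilon^2K/192}\le n^{-\ell}.
$$

This proves Theorem 2(c).

### B.3 Time Complexity

The trials, together with their costs, are independent and identically distributed, and $\theta$ is a stopping time with finite mean. By Wald's identity, the expected total cost of all trials is $3\,\mathbb E\theta=O(N)$ times the expected cost of one. Updating counters costs $O(1)$ per draw. The remaining work is $O(n)$.

With unit costs, Lemma 1 gives $O(\log n)$ expected draws per trial. With $c_i=1+d_i$, it gives expected time $O(D)$ under Assumption 1.

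A trial also costs no more than the uncapped search. Let $W$ be the total in-degree of its RR set. That set has at most $1+W$ nodes, so the search takes time $O(1+W)$. A node $v$ lies in it with probability $\sigma(\{v\})/n$, so $\mathbb EW=(m/n)\,\mathbb E[\sigma(\tilde v)]$. Since $\sigma(\{v\})\ge1$, this gives the other term of the minimum and completes the proof of Theorem 2. ∎

### B.4 Proof of Theorem 3

An alias table samples from a finite distribution in constant time after linear preprocessing [17]. For LT, one table per node makes each draw take constant time, and the claim follows from Theorem 2.

For IC, split the incoming edges of each node into blocks. An edge with $p_e>1/2$ forms its own block. Give each other edge the rate $-\ln(1-p_e)\le\ln2$. Group these edges greedily into blocks of total rate in $[1,2)$, with at most one *leftover* block of rate below $1$ per node.

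A block of the first kind is generated by one coin flip. For any other block, draw a Poisson number of points with mean equal to the total rate. Assign each point to an edge in proportion to its rate, using an alias table. Declare an edge live if it receives a point, and discard duplicates. By Poisson splitting, the edges are independently live with the correct probabilities.

Preprocessing takes time $O(m+n)$, and generating a block takes expected constant time. Every block other than a leftover contains a live edge with probability at least $1/2$.

A trial generates blocks one at a time, inspects their live edges one at a time, and stops as soon as the cap is exceeded. Whether a block is generated depends only on earlier outcomes. Hence the expected number of generated non-leftover blocks is at most twice the expected number of generated blocks containing a live edge. Each of the latter accounts for at least one inspected live edge. There are at most $\mathbf C$ draws, and so at most $\mathbf C$ leftover blocks. The expected time of a trial is thus $O(\mathbb E\mathbf C+\mathbb EJ)$, where $J$ counts inspected live edges.

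At most $\mathbf C$ of these edges discover a new node. To count the others, let the $j$-th draw be at $w_j$, and let $S_j$ be the set discovered when it begins. An edge inspected in this draw that discovers nothing must start in $S_j$. Given the past, the expected number of such edges is at most $\sum_{u\in S_j}p_{uw_j}$.

Let $S$ be the last of the sets $S_j$. It contains every $S_j$ and all the distinct nodes $w_j$, and $|S|\le\mathbf C$. So in every run,

$$
\sum_j\sum_{u\in S_j}p_{uw_j}\le\sum_{u,w\in S}p_{uw}\le\alpha\,\mathbf C.
$$

Thus $\mathbb EJ\le(1+\alpha)\,\mathbb E\mathbf C$. Since $\mathbb E\mathbf C=\sum_{s\le n}1/s=O(\log n)$, the argument of Section B.3 finishes the proof. ∎

## Appendix C. Proof of the Lower Bound

**Fact 7** ([12, Lemma 1 and the remark following it]). *Suppose an adaptive algorithm samples from distributions $(\nu_i)$ or $(\nu_i')$, where $\nu_i$ and $\nu'_i$ are mutually absolutely continuous, and halts almost surely. Suppose an event determined by its run has probability at least $1-\delta$ under $\nu$ and at most $\delta$ under $\nu'$, with $\delta<1/2$. If $Z_i$ counts its samples from the $i$-th distribution, then*

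$$
\sum_i\mathbb E_\nu[Z_i]\,\mathrm{KL}(\nu_i\|\nu_i')\ge\ln\frac1{2.4\,\delta}.
$$

Internal randomness can be treated as one more distribution, identical in the two models.

### The Instances

Let $c_i=1$ for part (a) of Theorem 4, and $c_i=1+d_i$ for part (b). Put

$$
b=\lfloor n/6\rfloor,\qquad h=\lfloor b/\tau\rfloor,\qquad H_j=\sum_{i\le j}\frac{c_i}i,\qquad a_i=\frac{\tau c_i}{8bH_h}\quad(i\le h).
$$

Then $b\ge k\tau$ and $1\le h\le b/4$. For $\lambda\in[1,2]$, let $q_i=\lambda a_i$. The $q_i$ are nonincreasing, and

$$
\sum_{i\le h}\frac{q_i}i=\frac{\lambda\tau}{8b}\le\frac\tau{4b},\qquad\sum_{i\le h}q_i\le h\cdot\frac\tau{4b}\le\frac14.\tag{6}
$$

The instance $\mathcal I_\lambda$ has the following parts.

- A directed cycle of $b$ nodes with sure edges. Call one of its nodes $v_{h+1}$.
- Path nodes $v_1,\dots,v_h$. The edge $(v_{i+1},v_i)$ is live independently with probability $1-q_i$.
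- $b$ leaves, each with a sure edge from $v_1$.
- $k$ separate hubs, each with sure edges to $2\tau-2$ leaves of its own.

These parts use at most $h+4b\le n$ nodes. Add unused nodes to reach $n$. Then add edges of probability zero to realize the prescribed in-degrees, giving $v_i$ in-degree $d_i$ for $i\le h$. This is possible because each node has at most one incoming edge so far. For the same reason, the instance is both IC and LT. Its graph does not depend on $\lambda$.

**Lemma 8.** *In $\mathcal I_\lambda$ we have $\psi^{(1)}=\psi^{(k)}=\tau$.*

*Proof.* We use (2). Each hub has centrality $1+(2\tau-2)/2=\tau$. Leaves and unused nodes have centrality at most $1$. A cycle node can lie in the RR sets of at most $3b$ roots, and every RR set containing it has at least $b$ nodes. So its centrality is at most $3$.

Consider $v_j$ with $j\le h$. The RR sets containing both $v_j$ and the cycle contribute at most $(b+h)/b\le2$. Any other RR set containing $v_j$ ends at a node $v_f$, with $j\le f\le h$, whose incoming path edge is dead. For a given root, this has probability at most $q_f$. The set has size $f+1$ if the root is a leaf, and $f-i+1$ if the root is $v_i$.

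For each $s\le h$, at most $s$ intervals of length $s$ contain $j$. Hence $\sum_{i\le j\le f\le h}1/(f-i+1)\le h$. By (6),

$$
\psi_{v_j}\le2+b\sum_f\frac{q_f}f+hq_1\le2+2b\sum_f\frac{q_f}f\le2+\frac\tau2\le\tau.\qquad∎
$$

**Lemma 9.** *On $[1,2]$ we have $\dfrac{d}{d\lambda}\psi_{v_1}(\mathcal I_\lambda)\ge\dfrac{3\tau}{128}$.*

*Proof.* By (2), $\psi_{v_1}=\mathbb E\,g(|\mathbf R(v_1)|)$, where $g(s)=1/s+b/(s+1)$ is decreasing. The partial derivative in $q_f$ is the expected change in $g$ when the edge into $v_f$ is switched from live to dead. This change is never negative.

By (6), all other path edges are live with probability at least $3/4$. In that case the change is

$$
g(f)-g(h+b)\ge\frac b{f+1}-\frac b{h+b+1}\ge\frac b{2(f+1)}\ge\frac b{4f},
$$

where we used $b\ge h+1$. The derivative in $\lambda$ is therefore at least $\frac{3b}{16}\sum_fa_f/f=3\tau/128$. ∎

### Proof of Theorem 4

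Put $\gamma=100\varepsilon\le1$. By Lemma 9, the values of $\psi_{v_1}$ in $\mathcal I_1$ and $\mathcal I_{1+\gamma}$ differ by more than $2\varepsilon\tau$. By Lemma 8, (5) allows an error of only $\varepsilon\tau$ in each. Comparing $\hat\psi_{v_1}$ with the midpoint of the two values therefore distinguishes the instances with error probability at most $n^{-\ell}$.

The instances differ only in the draws at $v_1,\dots,v_h$. The divergence between Bernoulli distributions with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. By (6), one draw at $v_i$ thus has divergence at most

$$
\frac43\gamma^2a_i=\frac{\gamma^2\tau}{6bH_h}\,c_i.
$$

Since $n\ge24$ and $\ell\ge1$, we have $\ln(n^\ell/2.4)\ge\frac\ell2\ln n$. Let $Z_i$ count the draws at $v_i$. On $\mathcal I_1$, Fact 7 gives

$$
\sum_{i\le h}c_i\,\mathbb EZ_i\ \ge\ \frac{3bH_h\,\ell\ln n}{\gamma^2\tau}=\Omega(NH_h).
$$

Finally, the $c_i$ are nonincreasing, so their average with weights $1/i$ is at least as large over $[h]$ as over $[n]$. Also $h+1\ge\max\{2,n/(6\tau)\}$. Hence

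$$
H_h\ge H_n\,\frac{\sum_{i\le h}1/i}{\sum_{i\le n}1/i}=\Omega\!\left(H_n\,\frac{\log(n/\tau)}{\log n}\right).
$$

In part (a) we have $H_n=\Theta(\log n)$, and in part (b) we have $H_n=D$. Both bounds follow. ∎
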